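# Pessimism Is Harder than Prediction in Offline Preference-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether offline preference-based reinforcement learning (PbRL) under partial coverage can be carried out by supervised learning. Existing guarantees for general function classes rely on an adversarial optimization over the class. We replace it with a black-box regression method whose error is within a factor $K$ of the best in the class, and we determine what this costs. For a Bellman-closed class, a known behavior policy and state-action concentrability $C$, an $\epsilon$-optimal policy requires $(C/\epsilon)^{\Theta(\ell)}$ labels. Here $\ell$ is the effective horizon of the discount factor $1-1/K$, capped at the true horizon. The cost is therefore polynomial for $K=1$, quasi-polynomial for every fixed $K>1$, and exponential in the horizon if regression is reliable only when well specified. The lower bound is unconditional and also holds with numerical rewards. If the behavior policy is unknown, the error stays bounded away from zero for every $K>1$, even with perfect trajectory coverage. Finally, under the Learning with Errors assumption, offline learning is intractable for a single neuron, a class for which well-specified regression takes polynomial time.

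## 1 Introduction

Preference-based reinforcement learning trains a policy from comparisons between trajectories, and it underlies much of the current work on aligning language models (Christiano et al., 2017; Ouyang et al., 2022). In the offline setting, all comparisons are collected in advance under a behavior policy.

Such data rarely cover every policy, so the standard goal is to compete with one policy that they do cover. This calls for pessimism, whose statistical side is well understood (Xie et al., 2021; Zhan et al., 2024; Ren & Xie, 2026). Its computational side is less clear. Kang & Oh (2025) proposed APPO, which replaces confidence sets with an adversarial minimization over the value class, and argued that this step can be trained with standard tools. That leaves a basic question open:

> If we can do supervised learning with a function class, can we also do offline learning with it under partial coverage?

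We answer this question quantitatively. Suppose a regression method has error at most $K$ times the best error in the class, plus a vanishing term. Exact least squares has $K=1$. A method that works only on well-specified problems has $K=\infty$, which is enough for fitted Q-iteration under full coverage. We show that $1-1/K$ acts as a discount factor. The learner must pay for importance sampling over the corresponding effective horizon, and it need not pay more.

| Regression guarantee | Labels needed and sufficient |
|---|---|
| $K=1$ | $\mathrm{poly}(C/\epsilon)$ |
| any fixed $K>1$ | $(C/\epsilon)^{\Theta(\min\{H,\ \log(1/\epsilon)\})}$ |
| $K=\infty$ | $(C/\epsilon)^{\Theta(H)}$ |

Our contributions are the following.

- **A lower bound.** For no fixed $K>1$ does offline learning reduce polynomially to regression. This holds with two actions, constant concentrability, a known behavior policy, numerical rewards and reward-free rollouts (Theorem 4.2).
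- **A matching algorithm.** Windowed Policy Optimization (WPO) attains the lower bound for every $K$, up to a constant factor in the exponent (Theorem 4.1).
- **An error floor.** If the behavior policy is unknown, as it is for APPO, an error of about $(1-1/K)/2$ is unavoidable even when trajectory concentrability equals one (Theorem 4.3).
- **An explicit separation.** Under Learning with Errors (LWE), no polynomial-time algorithm of any kind solves the offline problem for single-neuron classes (Theorem 4.4).

### 1.1 Related Work

**Provable Offline PbRL.** Zhan et al. (2024) and Kang & Oh (2025) give guarantees under trajectory concentrability. For additive rewards and Markov behavior policies, Jia et al. (2025) and Ren & Xie (2026) show that state-action concentrability suffices. The algorithms of Zhan et al., Kang & Oh and Ren & Xie all optimize adversarially over the function class, as does that of Xie et al. (2021) for numerical rewards. Li et al. (2026) take the pessimistic critic as an oracle. We study the price of replacing this primitive with regression.

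**Regression-based RL.** Supervised learning suffices under all-policy coverage (Chen & Jiang, 2019), with online reward feedback (Song et al., 2023), and in contextual bandits with a known reference policy (Huang et al., 2025). Our lower bounds apply just outside each of these settings.

**Hardness Results.** Golowich et al. (2024) separate exploration from prediction, both cryptographically and in an oracle model, and our title echoes theirs. Rohatgi & Foster (2025) identify the oracles that exploration needs. Our hard instances are easy with online feedback. The offline lower bounds of Jia et al. (2024) and Liu et al. (2026) also hide latent states in large observation spaces, but their instances are statistically hard, while ours are statistically easy. Kalai & Kanade (2021) relate learning under covariate shift to one-sided agnostic learning. This is the closest precedent for our results on unknown behavior policies. To our knowledge, the dependence on $K$ and the hardness with a known behavior policy are new.

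**Sources of the Techniques.** WPO combines marginal importance weights (Liu et al., 2018), their interpolation with trajectory weights (Yuan et al., 2021), boosting against distinguishers (Trevisan et al., 2009) and the switching subgradient method (Polyak, 1967). Describing lattice decryption by quadratic thresholds is an idea of Klivans & Sherstov (2009).

## 2 Preliminaries

**Markov Decision Processes.** The MDP has a finite but arbitrarily large state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$, a fixed initial state, transitions $P_h$ and rewards $r^\star_h$. We write $x_h=(s_h,a_h)$ and $r(\tau)=\sum_h r_h(x_h)$. A reward is *normalized* if $r_h\in[0,1]$ and $r(\tau)\le1$ on all feasible trajectories. The true reward is normalized.

Let $J_r(\pi)=\mathbb E_\pi[r(\tau)]$ and $J=J_{r^\star}$, and let $\pi^\star$ maximize $J$. The law of $x_h$ under $\pi$ is $d_h^\pi$, and $P_hV(x)=\mathbb E[V(s_{h+1})\mid x_h=x]$.

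**Offline Preference-based Reinforcement Learning.** A Markov behavior policy $\mu$ generates $M$ labeled pairs of trajectories and $N$ unlabeled trajectories, all independent. In a pair, $\tau^1$ is preferred with probability $\Phi(r^\star(\tau^1)-r^\star(\tau^0))$ for a known link $\Phi$. Coverage is measured by

$$C_{\rm ST}=\max_{h,x}\frac{d_h^{\pi^\star}(x)}{d_h^\mu(x)},\qquad C_{\rm TR}=\max_\tau\frac{\mathbb P_{\pi^\star}(\tau)}{\mathbb P_\mu(\tau)}.$$

A *reward learner* is run once on the labeled pairs. Given $\zeta$ and $M\ge m(\zeta)$ pairs, it returns a normalized $\hat r$. With probability at least $1-\zeta$, the error $e=r^\star-\hat r$ satisfies

$$\mathbb E_{\tau^0,\tau^1\sim\mu}\big[(e(\tau^0)-e(\tau^1))^2\big]\le\zeta. \tag{1}$$

Maximum likelihood over a realizable class is the usual example (Zhan et al., 2024).

**General Function Approximation.** For each step, $\mathcal F_h$ is a class of functions $\mathcal S\times\mathcal A\to[0,1]$.

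**Definition 1 ($K$-regression oracle).** The oracle takes a step $h$, an accuracy $\zeta$ and $m(\zeta)$ examples $(x,y)$ with $y\in[0,1]$. It returns a $[0,1]$-valued predictor $\hat f$, which need not lie in $\mathcal F_h$. Suppose the examples are i.i.d. from any distribution, and let $f^\circ(x)=\mathbb E[y\mid x]$. Then with probability at least $1-\zeta$,

$$\mathbb E_x(\hat f-f^\circ)^2\le K\inf_{f\in\mathcal F_h}\mathbb E_x(f-f^\circ)^2+\zeta. \tag{2}$$

For $K=\infty$, we require error at most $\zeta$ when $f^\circ\in\mathcal F_h$, and nothing otherwise.

We use one sample-size function $m$ for the oracle and the reward learner. A *black-box learner* accesses the classes only by calling the oracle and evaluating its predictors. It may call the oracle on real or fabricated data, and its remaining computation is unrestricted.

**Additional Notations.** For a target accuracy $\epsilon$, put

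$$\gamma=1-\frac1K,\qquad \ell=\min\Big\{H,\ \inf\{j\in\mathbb N: j\ge1,\ \gamma^j\le\epsilon\}\Big\}.$$

Thus $\ell=1$ for $K=1$, and $\ell=\Theta(\min\{H,K\log(1/\epsilon)\})$ for $K\ge2$. For sequences of functions, $\langle u,v\rangle=\sum_{h=1}^H\mathbb E_\mu[u_h(x_h)v_h(x_h)]$, with norm $\|\cdot\|$. For a signed measure $\nu$, we write $\nu(g)=\sum_x\nu(x)g(x)$ and $\|\nu\|_1=\sum_x|\nu(x)|$.

## 3 Algorithm

### 3.1 PbRL as a Game between Weights and a Classifier

Let $C\ge C_{\rm ST}$ and $B=4C/\epsilon$. WPO maintains weights $w_h:\mathcal S\times\mathcal A\to[\epsilon/4,C]$, with the convention $w_0\equiv1$. They define a policy $\pi=\pi^w$ through

$$\rho_h(s,a)=\frac{w_h(s,a)}{\sum_{a'}\mu_h(a'\mid s)\,w_h(s,a')}\le B,\qquad \pi_h(a\mid s)=\rho_h(s,a)\,\mu_h(a\mid s).$$

If $w_hd_h^\mu$ were the occupancy of $\pi$, then $\pi$ would be covered and its value under $\hat r$ would be $\langle\hat r,w\rangle$. To test this, define for $0\le h\le k$

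$$\nu_{h,k}(g)=\mathbb E_\mu\big[w_h(x_h)\,\rho_{h+1}(x_{h+1})\cdots\rho_k(x_k)\,g(x_k)\big].$$

This measure trusts the weights at step $h$ and then follows $\pi$ until step $k$. Its mass is $\mathbb E_\mu w_h$, and

$$\nu_{0,k}=d_k^\pi,\qquad \nu_{k,k}=w_kd_k^\mu,\qquad \nu_{h,k}\le CB^{k-h}d_k^\mu. \tag{3}$$

The difference $D_{h,k}=\nu_{h-1,k}-\nu_{h,k}$ is the effect at step $k$ of an inconsistency at step $h$. A classifier tries to detect these differences, and the weights move to remove what it detects.

An approximate classifier can miss a large difference. We will show, however, that any difference it misses decays geometrically in $k-h$. It is therefore enough to test short windows.

### 3.2 WPO: Windowed Policy Optimization

Set

$$\Lambda=\min\{H,6\ell\},\quad \alpha=\epsilon^6,\quad \eta=\alpha/8,\quad \zeta=B^{-20\Lambda},\quad T=\lfloor32HC^2/\alpha^2\rfloor+1.$$

A *window* is a pair $1\le h\le k\le H$ with $k-h<\Lambda$. Every oracle call and every sample average uses fresh trajectories, and every call has accuracy $\zeta$.

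**Classifier Update.** For a window $(h,k)$, draw a trajectory and a fair bit $y$. Keep the example $(x_k,y)$ with probability

$$\frac{w_{h-y}(x_{h-y})}{CB^\Lambda}\prod_{i=h-y+1}^k\rho_i(x_i).$$

The joint law of a kept example is proportional to $\nu_{h-y,k}(x_k)$, and the acceptance rate is at least $B^{-\Lambda-1}$. The oracle, applied to the kept examples, returns a classifier $f_{h,k}$.

**Weight Update.** Fix a window and a test function $g$ with values in $[0,1]$. Let $q_i(x)=\mathbb E_\pi[g(x_k)\mid x_i=x]$ and $V(s)=\sum_a\pi_h(a\mid s)q_h(s,a)$. The update direction $G$ has components $G_{h-1}=q_{h-1}$ (omitted if $h=1$) and $G_h(s,a)=-V(s)$. Its other components are zero.

We know $q_k=g$. For $i\in\{h-1,h\}$ with $1\le i<k$, we regress the label $B^{-\Lambda}\rho_{i+1}\cdots\rho_k\,g(x_k)$ on $x_i$, multiply the predictor by $B^\Lambda$, and clip it to $[0,1]$. Substituting these estimates of $q_i$ gives $\hat G$.

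**Algorithm 1: Windowed Policy Optimization (WPO)**

1. Learn $\hat r$ with accuracy $\zeta$, and set $w_h\equiv1$ for all $h$.
2. For $t=1,\dots,T$:
   - Train $f_{h,k}$ for every window.
   - Use sample averages to estimate $\langle\hat r,w\rangle$ and all $D_{h,k}(g)$ to within $\alpha/4$, for every window and every $g\in\{f_{h,k},\hat r_k,1\}$.
   - If the estimate of some $D_{h,k}(g)$ exceeds $3\alpha/4$ in absolute value, let $\varsigma$ be its sign and set $w\leftarrow w-\eta\varsigma\hat G$.
   - Otherwise, *accept* the round, store $\pi^w$, and set $w\leftarrow w+\eta\hat r$.
   - Clip $w$ to $[\epsilon/4,C]$.
3. Return the stored policy with the largest estimate of $\langle\hat r,w\rangle$, or $\mu$ if none was stored.

**Remark on Computational Complexity.** WPO makes $O(H^2T)$ oracle calls. The weights are stored as a list of updates. Replaying this list at a state evaluates the policy there with $O(T|\mathcal A|)$ predictor evaluations, so no step enumerates states.

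## 4 Theoretical Analysis

**Assumption 1 (Bellman closure).** $P_hV\in\mathcal F_h$ for every $h<H$ and every $V:\mathcal S\to[0,1]$.

**Assumption 2 (State-action concentrability).** $C_{\rm ST}\le C$ for a known $C$.

**Assumption 3 (Known behavior policy).** The learner can evaluate $\mu_h(a\mid s)$.

Assumption 1 is a reward-free form of the condition of Wang et al. (2020). It holds, for example, in low-rank MDPs with unknown features. It is more demanding than closure under backups of the class itself, which restricts our upper bound and strengthens our lower bounds.

**Theorem 4.1.** *Let $K\in[1,\infty]$ and $\epsilon\le(3H)^{-3}$, and suppose Assumptions 1–3 hold. Given a $K$-regression oracle, Algorithm 1 satisfies $\mathbb E[J(\pi^\star)-J(\hat\pi)]\le\epsilon$ with*

$$M=m(\zeta),\qquad N=m(\zeta)\,(C/\epsilon)^{O(\ell)},\qquad\text{where }\zeta=(\epsilon/C)^{O(\ell)}.$$

*Outside the oracles, its running time is polynomial in $N$ and $|\mathcal A|$.*

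In all lower bounds, the learner may see the numerical rewards along its labeled trajectories. It may also roll out policies of its choice from the initial state, without feedback. A learner has *budget* $e^\lambda$ if it makes at most $e^\lambda$ oracle calls and observes at most $e^\lambda$ trajectories.

**Theorem 4.2.** *Let $K\in(1,\infty]$, $C\ge4$, $\epsilon\le(3H)^{-3}$, $\ell\ge12$ and $\lambda\ge5$. Consider a black-box learner with budget $e^\lambda$ and*

$$M\le\tfrac1{20}\,(C/\epsilon)^{(\ell-12)/9}.$$

*There exist a two-action instance satisfying Assumptions 1–3, a reward learner and a $K$-regression oracle, with $m(\zeta)=O((\lambda H/\zeta)^{16})$, for which $\mathbb E[J(\pi^\star)-J(\hat\pi)]>\epsilon$.*

**Discussion on Theorems 4.1 and 4.2.** The hard oracle has sample size polynomial in $\lambda$, while the learner's budget is exponential in $\lambda$. For polynomial $m$, the two theorems therefore determine the exponent of $C/\epsilon$ up to a constant factor.

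The transition at $K=1$ is abrupt. Already for $K=1.01$, $C=4$ and $H=\Theta(\log(1/\epsilon))$, the learner needs $\exp(\Theta(\log^2(1/\epsilon)))$ labels. The lower bound does not apply to exact least squares, which has $K=1$.

The hard classes are four-dimensional, and they contain the rewards and all action-value functions. With direct access to them, the problem is tabular and polynomially many labels suffice. Through the oracle, the number of labels needed is nearly $C_{\rm TR}$ (Appendix B). Thus trajectory concentrability, although statistically unnecessary, returns as a computational cost.

Assumption 3 cannot be removed from Theorem 4.1 for any $K>1$.

**Theorem 4.3.** *Let $1<K<\infty$ and $\lambda\ge5$. Consider a black-box learner with budget $e^\lambda$ that is not given $\mu$. There exists a two-action instance with $H=2$, known transitions and $C_{\rm TR}=1$ that satisfies Assumption 1, together with a reward learner and a $K$-regression oracle with $m(\zeta)=O((\lambda K/\zeta)^{16})$, for which*

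$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge\tfrac12(1-1/K)-5e^{-\lambda}.$$

This instance is realizable and perfectly covered in the sense of Kang & Oh (2025). The adversarial step of APPO therefore cannot be replaced by approximate regression.

We next remove the black box. Let $\sigma(t)=\min\{1,\max\{0,t\}\}$. A known feature map sends each state-action pair either to the unit ball of $\mathbb R^d$ or to one of two special symbols. The class $\mathcal N_d$ consists of the single neurons

$$x\mapsto c_0+(c_1-c_0)\,\sigma(\theta^\top x),\qquad c_0,c_1\in[0,1],\quad\|\theta\|_2\le d,$$

extended by arbitrary values in $[0,1]$ at the two symbols.

**Assumption 4 (LWE; Regev, 2009).** There are a modulus $4\le q\le\mathrm{poly}(n)$ and an efficiently samplable integer noise $\varepsilon_0\in[-q/8,q/8]$ with the following property. For a uniform secret $\mathbf t\in\mathbb Z_q^n$, no probabilistic polynomial-time algorithm distinguishes independent samples $(\mathbf u,\mathbf u^\top\mathbf t+\varepsilon_0\bmod q)$, with $\mathbf u$ uniform, from uniform samples with non-negligible advantage.

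**Theorem 4.4.** *The class $\mathcal N_d$ has an $\infty$-regression oracle that runs in time $\mathrm{poly}(d,1/\zeta)$. Consider two-action instances whose rewards lie in $\mathcal N_d$ and which satisfy Assumption 1 with $\mathcal F_h=\mathcal N_d$. Under Assumption 4, in each of the following settings, no algorithm with training and policy-execution time $\mathrm{poly}(d,H,1/\epsilon)$ guarantees expected suboptimality at most $\epsilon$:*

*(a) $\mu$ is known and $C_{\rm ST}\le4$;*

*(b) $\mu$ is unknown, $H=2$ and $C_{\rm TR}=1$.*

We do not give a corresponding explicit class for finite $K>1$.

**Proof Sketch.** For the upper bound, let $\Delta_k$ measure how well $x_k$ predicts the bit $y$ in the classification problem. Bellman closure supplies a function in $\mathcal F_k$ with approximation error at most $\Delta_k-\Delta_{k+1}$. If the oracle finds no signal, then $\Delta_k\le K(\Delta_k-\Delta_{k+1})$ up to a small error, which means $\Delta_{k+1}\le\gamma\Delta_k$. An undetected inconsistency is therefore forgotten within $O(\ell)$ steps (Appendix A).

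For the lower bound, we build a hidden failure that persists with probability $\gamma$ per step. One of two initial actions triggers it, and its cost is paid at the last step. The behavior policy almost always clears the failure with a costly reset, so the labels do not reveal it. Any signal that the learner can construct explains at most a $\gamma$ fraction of the variance in the regression target, and a $K$-regression oracle may ignore such a signal (Appendix B). Encryption turns this construction into an explicit one (Appendix C).

## References

- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- P. Christiano et al. Deep reinforcement learning from human preferences. NeurIPS, 2017.
- N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.
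- A. Huang et al. Correcting the mythos of KL-regularization. ICLR, 2025.
- Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? ICML, 2025.
- S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
- A. Kalai and V. Kanade. Efficient learning with arbitrary covariate shift. ALT, 2021.
- H. Kang and M. Oh. Adversarial policy optimization for offline preference-based reinforcement learning. ICLR, 2025.
- A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
- X. Li, Y. Zhang, and N. Jiang. Beyond state-wise mirror descent. arXiv:2602.23811, 2026.
- H. Liu, B. Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
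- Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon. NeurIPS, 2018.
- L. Ouyang et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.
- B. Polyak. A general method for solving extremal problems. Soviet Mathematics Doklady, 1967.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.
- X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
- D. Rohatgi and D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. COLT, 2025.
- Y. Song et al. Hybrid RL: Using both offline and online data can make RL efficient. ICLR, 2023.
- L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
- R. Wang, R. Salakhutdinov, and L. Yang. Reinforcement learning with general value function approximation. NeurIPS, 2020.
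- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- C. Yuan, Y. Chandak, S. Giguere, P. Thomas, and S. Niekum. SOPE: Spectrum of off-policy estimators. NeurIPS, 2021.
- W. Zhan, M. Uehara, N. Kallus, J. Lee, and W. Sun. Provable offline preference-based reinforcement learning. ICLR, 2024.

## Appendix A: Detailed Proof of Theorem 4.1

The random steps of the algorithm are reward learning, rejection sampling, oracle calls and sample averages. We let each fail with conditional probability at most $\zeta$. By Markov's inequality, $m(\zeta)B^{\Lambda+1}/\zeta$ trajectories suffice for each rejection sampler. By Hoeffding's inequality, $B^{O(\Lambda)}$ trajectories suffice for each average.

There are at most $8H^2T+1\le B^{13}$ random steps. This gives the stated resource bounds, and all steps succeed with probability at least $1-\epsilon/2$. We work on this event.

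### A.1 Undetected Differences Decay

**Lemma A.1.** *In an accepted round, every $\nu_{h,k}$ has mass in $[1/2,3/2]$, and $\|D_{h,k}\|_1\le9\epsilon^3$ whenever $k\ge h+\Lambda$.*

*Proof.* In an accepted round, every tested quantity satisfies $|D_{h,k}(g)|\le\alpha$. The tests with $g=1$ give $|\mathbb E_\mu w_h-1|\le H\alpha\le1/2$, which proves the first claim.

For the second claim, suppose $h+\Lambda\le H$. Then $\Lambda=6\ell$, $K<\infty$ and $\gamma^\Lambda\le\alpha$. Let $Z=\mathbb E_\mu w_{h-1}+\mathbb E_\mu w_h\in[1,3]$. Draw $(y,x_h)$ with probability $\nu_{h-y,h}(x_h)/Z$, and then follow $\pi$. For every $k\ge h$, the pair $(y,x_k)$ has law $\nu_{h-y,k}(x_k)/Z$. Define

$$p_k=\mathbb P(y=1\mid x_k),\qquad \Delta_k=\mathbb E(p_k-\tfrac12)^2.$$

Given $x_k$, the next pair $x_{k+1}$ is independent of $y$. Hence $p_{k+1}=\mathbb E[p_k\mid x_{k+1}]$, and

$$\mathbb E(p_k-p_{k+1})^2=\Delta_k-\Delta_{k+1}.$$

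In particular, $\Delta_k$ is nonincreasing.

Both values of $y$ use the same policy, so $p_{k+1}$ depends only on $s_{k+1}$. By Assumption 1, the function $P_kp_{k+1}=\mathbb E[p_{k+1}\mid x_k]$ lies in $\mathcal F_k$. Jensen's inequality gives

$$\inf_{f\in\mathcal F_k}\mathbb E(p_k-f)^2\le\Delta_k-\Delta_{k+1}. \tag{4}$$

For $h\le k<h+\Lambda$, expanding the square gives

$$\mathbb E(p_k-f_{h,k})^2\ge\Delta_k-2\,\mathbb E\big[(y-\tfrac12)(f_{h,k}-\tfrac12)\big]=\Delta_k-\frac{D_{h,k}(f_{h,k}-\frac12)}Z\ge\Delta_k-\frac{3\alpha}2.$$

Combining this with (2) and (4), and dividing by $K$, we obtain

$$\Delta_{k+1}\le\gamma\Delta_k+(1-\gamma)(3\alpha/2+\zeta).$$

Since $\Delta_h\le1/4$ and $\zeta\le\alpha/4$, it follows that $\Delta_k\le\gamma^\Lambda/4+3\alpha/2+\zeta\le2\alpha$ for all $k\ge h+\Lambda$. Finally,

$$\|D_{h,k}\|_1=2Z\,\mathbb E|p_k-\tfrac12|\le6\sqrt{2\alpha}\le9\epsilon^3.\qquad\blacksquare$$

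### A.2 Weight Update

Let $w^\circ_h=(1-\epsilon/4)\,d_h^{\pi^\star}/d_h^\mu+\epsilon/4$, with $0/0=0$ and $w_0^\circ\equiv1$. These weights lie in $[\epsilon/4,C]$. They are the occupancy ratios of the mixture that follows $\mu$ for the whole episode with probability $\epsilon/4$, and follows $\pi^\star$ otherwise.

**Lemma A.2.** *Some accepted round has $\langle\hat r,w\rangle\ge\langle\hat r,w^\circ\rangle-\alpha/4$.*

*Proof.* Consider a round that is not accepted, so that $\varsigma D_{h,k}(g)>\alpha/2$. By the definition of $\pi$,

$$D_{h,k}(g)=\mathbb E_\mu[w_{h-1}(x_{h-1})V(s_h)]-\mathbb E_\mu[w_h(x_h)V(s_h)].$$

Keep $V$ fixed and replace $w$ by $w^\circ$. Both expectations then equal the mean of $V(s_h)$ under the mixture. Subtracting shows that $D_{h,k}(g)=\langle G,w-w^\circ\rangle$.

The regression for $q_i$ has labels in $[0,1]$ with conditional mean $B^{-\Lambda}q_i$. This mean is the backup of a $[0,1]$-valued function, so it lies in $\mathcal F_i$. The estimate of $q_i$ therefore has $L_2(d_i^\mu)$ error at most $B^\Lambda\sqrt\zeta$. Averaging over $\pi_h\le B\mu_h$ increases this error by a factor of at most $\sqrt B$. Hence $\|\hat G-G\|\le2B^{\Lambda+1}\sqrt\zeta$.

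Since $\|w-w^\circ\|\le C\sqrt H$, the choice of $\zeta$ gives

$$\langle-\varsigma\hat G,\ w^\circ-w\rangle\ge\alpha/2-2B^{\Lambda+1}C\sqrt{H\zeta}\ge\alpha/4.$$

Now suppose the lemma fails. Then in every round, the direction $u\in\{-\varsigma\hat G,\hat r\}$ satisfies $\langle u,w^\circ-w\rangle\ge\alpha/4$ and $\|u\|^2\le2$. Clipping cannot increase the distance to $w^\circ$. Each round therefore decreases $\|w-w^\circ\|^2$ by at least $\eta\alpha/2-2\eta^2=\alpha^2/32$. This quantity starts at no more than $HC^2$, which contradicts the choice of $T$. $\blacksquare$

*Proof of Theorem 4.1.* Let $w$ be the weights of the returned policy. Lemma A.2 and the selection rule give

$$\langle\hat r,w\rangle\ge\langle\hat r,w^\circ\rangle-\alpha\ge J_{\hat r}(\pi^\star)-\epsilon/4-\alpha.$$

By (3), $d_k^{\hat\pi}-w_kd_k^\mu=\sum_{h=1}^kD_{h,k}$. Each term satisfies $|D_{h,k}(\hat r_k)|\le9\epsilon^3$, by the reward test if $(h,k)$ is a window and by Lemma A.1 otherwise. Therefore

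$$J_{\hat r}(\pi^\star)-J_{\hat r}(\hat\pi)\le\epsilon/4+\alpha+9H^2\epsilon^3.$$

It remains to account for the reward error. With $j=\max\{0,k-\Lambda\}$, we have $d_k^{\hat\pi}=\nu_{j,k}+\sum_{h=1}^jD_{h,k}$. The first term is at most $CB^\Lambda d_k^\mu$ and has mass at most $2$. The sum has norm at most $9H\epsilon^3$. Applying Lemma D.1 to both $\hat\pi$ and $\pi^\star$ gives

$$J(\pi^\star)-J(\hat\pi)\le\frac\epsilon4+\alpha+27H^2\epsilon^3+2\sqrt{2HCB^\Lambda\zeta}\le\frac\epsilon2.$$

Here $\epsilon\le(3H)^{-3}$ implies $27H^2\epsilon^3\le\epsilon/27$, and the last term is at most $2B^{-9}$. The failure event adds at most $\epsilon/2$ to the expectation. $\blacksquare$

## Appendix B: Detailed Proofs of Theorems 4.2 and 4.3

### B.1 The Chain MDP

Fix a length $4\le L\le H$, probabilities $p_0\in(0,1]$ and $p_1\in(0,1/2]$, and a hidden bit $z$. For each $2\le h\le L$, fix a set $X_h$, distributions $\psi_{h,0}$ and $\psi_{h,1}$ on it, and a function $\phi_h:X_h\to\{0,1\}$. We require $\phi_h=1$ on the support of $\psi_{h,1}$, and we write $\gamma_h=\psi_{h,0}(\phi_h=0)$.

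The states at step $h$ are $X_h\cup\{\perp\}$. There are two actions, which from step 2 onward are called *continue* and *reset*.

- **Step 1.** Action $a\in\{0,1\}$ earns $1/L$. With probability $1-p_0$, the next state is $\perp$. Otherwise it is drawn from $\psi_{2,1}$ if $a=z$, and from $\psi_{2,0}$ if $a\ne z$.
- **Steps $2\le h<L$.** Reset earns $0$ and draws the next state from $\psi_{h+1,1}$. Continue earns $1/L$. It keeps $\perp$ in place, and from $s\in X_h$ it draws the next state from $\psi_{h+1,\phi_h(s)}$.
- **Step $L$.** Reset earns $0$. Continue earns $\phi_L(s)/L$, where $\phi_L(\perp)=1$.
- **Later steps.** The state is $\perp$ and the reward is zero.

The behavior policy is uniform at steps 1 and 2. Afterward, it continues with probability $p_1$ on $X_h$ and with probability one at $\perp$.

For $2\le h\le L$, the rewards, backups and action-value functions are constant on each of four cells:

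1. all reset pairs;
2. the pair $(\perp,\text{continue})$;
3. the continue pairs with $s\in X_h$ and $\phi_h(s)=0$;
4. the continue pairs with $s\in X_h$ and $\phi_h(s)=1$.

Let $\mathcal F_h$ consist of all $[0,1]$-valued functions that are constant on these cells. The other steps have only two pairs, and there we allow all functions. Assumption 1 then holds.

Let $\bar r$ be the reward obtained by replacing $\phi_L$ with $1$. It does not depend on any hidden quantity.

**Lemma B.1.**

*(i) The policy $\pi^\star$ that plays $z$ and then always continues is optimal, and $C_{\rm ST}\le\max\{4,2p_0/p_1\}$.*

*(ii) A policy that first plays $1-z$ with probability $u$ has suboptimality at least $(up_0/L)\prod_{h=2}^L\gamma_h$.*

*(iii) Under $\mu$, the rewards along a trajectory differ from $\bar r$ with probability at most $p_1^{L-3}$.*

*Proof.* (i) This policy earns the maximal return $1$. Its occupancy ratio is at most $4$ at steps 1 and 2, and at most $2$ at $\perp$. With probability $1/2$, the behavior policy resets at step 2. Its state then has law $\psi_{h,1}$ at every step $3\le h\le L$. So $d_h^\mu(s,\text{continue})\ge p_1\psi_{h,1}(s)/2$, whereas $d_h^{\pi^\star}(s,\text{continue})=p_0\psi_{h,1}(s)$.

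(ii) Measure loss against the maximal reward $1/L$ per step. From a state with $\phi_h=0$, every policy loses at least $L^{-1}\prod_{j>h}\gamma_j$ in expectation. This is immediate for $h=L$. For smaller $h$, reset loses $1/L$ at once, and continue reaches a state with $\phi_{h+1}=0$ with probability $\gamma_{h+1}$. The claim follows by backward induction. The wrong first action reaches a state with $\phi_2=0$ with probability $p_0\gamma_2$.

(iii) The event $\phi_L(s_L)=0$ requires continuing from $X_h$ at each of the steps $3,\dots,L-1$. $\blacksquare$

### B.2 An Oracle That Hides the Chain

Fix $1<K<\infty$. We describe one step and omit its index. Let $X=[n]\times\{0,1\}$, identified with its continue pairs. Given $\omega,\chi\in\{0,1\}^n$, let $S_0=\{(i,\omega_i):i\in[n]\}$ and $S_1=X\setminus S_0$. Let $\psi_b$ be uniform on $S_b$. Set $\phi(i,j)=0$ exactly when $(i,j)\in S_0$ and $\chi_i=1$. Define

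$$\xi=(1-\phi)-\gamma\mathbf 1_{S_0}.$$

Thus $\xi(i,\omega_i)=\chi_i-\gamma$, and $\xi=0$ on $S_1$.

On a call with accuracy $\zeta$, the oracle sets $k=\lceil c(\lambda K/\zeta)^4\rceil$ for a large absolute constant $c$. It splits its input into batches of sizes $k^3$, $k$ and $k^4$.

1. Let $U$ be the set of points of $X$ absent from the first batch. The *public partition* consists of $U$, the singletons of $X\setminus U$, and the two cells outside $X$.
2. Let $I$ index the examples in the second batch whose point lies in $U$ and occurs only once in that batch. The call is *open* if
$$\max\Big\{\Big|\sum_{t\in I}\xi(x_t)\Big|,\ \Big|\sum_{t\in I}y_t\xi(x_t)\Big|\Big\}>\sqrt{\lambda k}.$$
In that case, split $U$ into two cells according to $\phi$. Otherwise the call is *closed*.
3. On each cell, return the average label in the third batch, or zero if there is none.

The answer to a closed call depends only on its input. At steps with only two pairs, the oracle simply returns empirical means.

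**Lemma B.2.** *For every $\omega$ and $\chi$, this is a $K$-regression oracle with $m(\zeta)=O((\lambda K/\zeta)^{16})$. If the $\chi_i$ are i.i.d. Bernoulli$(\gamma)$, and $\chi$ is independent of the pair consisting of $\omega$ and the input, then a call is open with probability at most $4e^{-2\lambda}$.*

*Proof.* For the second claim, condition on $\omega$ and the input. Each of the two sums has at most $k$ independent centered terms, each with range at most one. Hoeffding's inequality gives the bound.

For the first claim, suppose the examples are i.i.d. with marginal $\nu$. We bound the estimation error and the approximation error separately. They add, by orthogonality.

*Estimation error.* On a cell containing $n'$ examples, the average has mean squared error at most $2/(n'+1)$ for the cell's conditional mean. If the cell has mass $v$, then $\mathbb E[1/(n'+1)]\le1/(k^4v)$. There are at most $k^3+4$ cells, so the expected estimation error is $O(1/k)$. It is at most $k^{-1/2}$ with probability $1-O(k^{-1/2})$.

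*Approximation error of an open call.* Every $f\in\mathcal F$ is constant on all cells. The conditional means are therefore at least as accurate as $f$.

*Approximation error of a closed call.* The same argument applies outside $U$. Put $a=\mathbb E[\mathbf 1_U\xi]$ and $b=\mathbb E[\mathbf 1_Uf^\circ\xi]$. The probability that a point of $U$ repeats in the second batch is at most

$$k^2\sum_x\nu(x)^2(1-\nu(x))^{k^3}\le1/k.$$

Without repeats, the two tested sums are ordinary i.i.d. sums with means $ka$ and $kb$. By Chebyshev's inequality, outside an event of probability $O(k^{-1/2})$, a closed call implies

$$|a|,|b|\le\sqrt{\lambda/k}+k^{-1/4}. \tag{5}$$

Let $f\in\mathcal F$ take the value $c_j$ on $\{\phi=j\}$, and put

$$R=(f^\circ-c_0)^2-(f^\circ-c_1)^2=c_0^2-c_1^2-2(c_0-c_1)f^\circ.$$

Since $R\ge-(f^\circ-c_1)^2$, we have pointwise on $X$

$$(f^\circ-f)^2=(f^\circ-c_1)^2+\gamma\mathbf 1_{S_0}R+\xi R\ \ge\ (1-\gamma)(f^\circ-c_1)^2+\xi R.$$

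Integrating over $U$ and multiplying by $K=1/(1-\gamma)$ gives

$$\mathbb E[\mathbf 1_U(f^\circ-c_1)^2]\le K\,\mathbb E[\mathbf 1_U(f^\circ-f)^2]+K(|a|+2|b|).$$

The conditional mean on $U$ is at least as accurate as the constant $c_1$. Together with (5) and the choice of $k$, this proves (2). $\blacksquare$

### B.3 Indistinguishability

**Proposition B.3.** *Let $1<K<\infty$, $\lambda\ge5$ and $M\le p_1^{-(L-3)}/20$. For every black-box learner with budget $e^\lambda$, some chain MDP, with the oracle above and a valid reward learner, gives expected suboptimality at least $p_0\gamma^{L-1}/(8L)$.*

*Proof.* Draw $z$ and all entries of the $\omega_h$ uniformly, and draw all entries of the $\chi_h$ from Bernoulli$(\gamma)$, independently. Take $n$ so large that each of the following events has probability at most $1/100$:

- an index $i$ repeats at some step among $e^\lambda$ trajectories;
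- $\prod_h\gamma_h<\gamma^{L-1}/2$.

By Lemma B.1(iii), the error of $\bar r$ in (1) is at most $2p_1^{L-3}$. Let the reward learner return $\bar r$ when $\zeta\ge2p_1^{L-3}$, and $r^\star$ otherwise. Since $M\ge m(\zeta)\ge1/\zeta$, it returns $\bar r$ in our experiment.

Now consider a modified experiment with three changes. Indices at each step are drawn without replacement, all feedback is generated from $\bar r$, and every call is answered as if it were closed.

In this experiment, a draw from $\psi_{h,b}$ is $(i,b\oplus\omega_{h,i})$ for a fresh index $i$. Equivalently, we may draw the second coordinate $j$ uniformly and then define $\omega_{h,i}=b\oplus j$. Entries of $\omega_h$ at unused indices are filled with independent fair bits. This description has two consequences.

1. The learner's entire view is independent of $z$ and all the $\chi_h$.
2. The vector $\omega_h$ is determined by the view, $z$, the vectors $\chi_2,\dots,\chi_{h-1}$ and the independent fair bits. This follows by induction, because $b$ depends only on the previous action and on either $z$ or $\phi_{h-1}(s_{h-1})$.

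Hence $\chi_h$ is independent of the pair consisting of the view and $\omega_h$. By Lemma B.2, the probability that any call would have been open is at most $4e^{-\lambda}$.

Couple the real and modified experiments so that they agree until an index repeats, a labeled reward differs, or a call is open. They differ with probability at most $1/100+1/10+4e^{-\lambda}$.

In the modified experiment, the output policy plays $1-z$ with probability $1/2$. In the real experiment, therefore, with probability at least $1/4$ it plays $1-z$ while $\prod_h\gamma_h\ge\gamma^{L-1}/2$. Lemma B.1(ii) gives the bound on average over instances, and hence for some instance. $\blacksquare$

These instances have $C_{\rm TR}=4p_1^{-(L-2)}$, so the label bound equals $\frac1{20}(C_{\rm TR}/4)^{1-1/(L-2)}$. For example, take $p_0=1$, $p_1=1/2$ and $K=L=H$. The behavior policy is then uniform on reachable states and $C_{\rm ST}\le4$, yet error below $1/(22H)$ requires $\Omega(2^H)$ labels.

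*Proof of Theorem 4.2.* Apply Proposition B.3 with $K'=\min\{K,H\}$, noting that a $K'$-regression oracle is also a $K$-regression oracle. Choose

$$L=\lfloor\ell/3\rfloor,\qquad p_0=\epsilon^{1/3},\qquad p_1=2p_0/C.$$

Then $C_{\rm ST}\le C$. Since $1/p_1\ge(C/\epsilon)^{1/3}$ and $L-3\ge(\ell-12)/3$, the condition on $M$ holds.

We claim that $(1-1/K')^{L-1}\ge\epsilon^{1/3}$. If $K'=K$, this follows from $\gamma^{\ell-1}>\epsilon$ and $L-1\le(\ell-1)/3$. If $K'=H$, the left side is at least $1/e$. The expected suboptimality is therefore at least

$$\frac{\epsilon^{2/3}}{8L}\ge\frac{3\epsilon^{2/3}}{8H}\ge\frac98\,\epsilon.\qquad\blacksquare$$

*Proof of Theorem 4.3.* Use one copy of the construction in Appendix B.2, with $n\ge e^{2\lambda}$ and with $\omega,\chi$ drawn as above. Step 1 earns nothing and leads to a uniform state $i\in[n]$. At step 2, action $j$ earns $\phi(i,j)$. The class $\mathcal F_2$ consists of the functions that are constant on the two level sets of $\phi$.

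The behavior policy plays $1-\omega_i$. It is optimal, so we take $\pi^\star=\mu$ and obtain $C_{\rm TR}=1$. All labeled returns equal one, and the constant reward $1$ at step 2 has zero error in (1).

Answer every call as if it were closed. Then $\chi$ is independent of the view and $\omega$ jointly, so this modification changes the experiment with probability at most $4e^{-\lambda}$. At an index absent from the data, the output policy plays $\omega_i$ with probability $1/2$. Independently, $\chi_i=1$ with probability $\gamma$. Such indices make up at least a $1-e^{-\lambda}$ fraction of $[n]$. The expected suboptimality is thus at least $\gamma/2-5e^{-\lambda}$ for some $\omega$ and $\chi$. $\blacksquare$

## Appendix C: Detailed Proof of Theorem 4.4

The regression claim is Lemma D.2. For hardness, we construct $\psi_0$, $\psi_1$ and $\phi$ from LWE.

### C.1 Encrypted States

Draw a secret $\mathbf t$. Let $\psi_1$ be the LWE distribution on pairs $(\mathbf u,v)$. Let $\psi_0$ be the same distribution with $\lfloor q/2\rfloor$ added to $v$ modulo $q$. Using representatives in $\{0,\dots,q-1\}$, define the integer $Z=\mathbf u^\top\mathbf t-v$.

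Consider the $n_0=nq+1$ *slabs*

$$\{jq+q/4\le Z\le jq+3q/4\},\qquad -1\le j<nq.$$

By the bound on the noise, every sample from $\psi_0$ lies in a slab, and no sample from $\psi_1$ does. Select the slab that contains one independent sample from $\psi_0$. Let $\phi$ be zero on this slab and one elsewhere. For every $\delta>0$,

$$\mathbb P\big(\psi_0(\phi=0)<\delta\big)\le n_0\delta. \tag{6}$$

If $l$ and $l'$ are the smallest and largest integers in the interval defining the selected slab, then

$$\phi=\sigma\big((2Z-2l+1)(2Z-2l'-1)\big).$$

The argument of $\sigma$ is a quadratic polynomial in $(\mathbf u,v)$ with coefficients of size $\mathrm{poly}(n)$. Use the feature vector $(1,\mathbf u,v)^{\otimes2}/((n+2)q^2)$, which lies in the unit ball, padded with zeros. Then $\phi\in\mathcal N_d$ for some $d=\mathrm{poly}(n)$.

### C.2 Known Behavior Policy

Suppose a learner runs in time $(dH/\epsilon)^c$ for an integer $c\ge1$. Build the chain MDP with a uniform bit $z$ and with an independent secret and slab at each step.

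Continue pairs at ciphertext states receive the features above. Reset pairs receive one special symbol, and $(\perp,\text{continue})$ receives the other. The two initial actions also receive the two symbols. All rewards and backups then lie in $\mathcal N_d$. Set

$$H=L=4c+4,\quad \gamma_0=\frac1{100Ln_0},\quad p_0=\frac{\gamma_0^L}d,\quad p_1=\frac{p_0}2,\quad \epsilon=\frac{p_0\gamma_0^{L-1}}{4L}.$$

Then $C_{\rm ST}\le4$ and $\epsilon\ge p_0^2$. The learner's running time is at most $p_0^{-4c}$, which is polynomial in $n$. By Lemma B.1(iii), generating all feedback from $\bar r$ changes the experiment with probability at most $p_0^{-4c}p_1^{L-3}\le p_0$. We make this change.

For $1\le h\le L$, let hybrid $h$ use uniform ciphertexts at all steps after $h$. Hybrid $L$ is the current experiment. In hybrid 1, the view is independent of $z$.

Hybrids $h$ and $h-1$ are indistinguishable under Assumption 4. To see this, a simulator draws $z$ and the secrets and slabs of all steps before $h$. At step $h$ it uses challenge samples, adding $\lfloor q/2\rfloor$ whenever $\psi_{h,0}$ is required. It never needs $\phi_h$, because later ciphertexts are uniform and feedback comes from $\bar r$. LWE samples produce hybrid $h$, and uniform samples produce hybrid $h-1$.

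Since $L$ is constant, the output policy plays $1-z$ with probability at least $1/2-o(1)$. By (6), all $\gamma_h$ are at least $\gamma_0$ except with probability $1/100$. Lemma B.1(ii) bounds the expected suboptimality below by

$$\Big(\frac12-\frac1{100}-o(1)\Big)\frac{p_0\gamma_0^{L-1}}L,$$

which exceeds $\epsilon$ for large $n$. This proves (a).

### C.3 Unknown Behavior Policy

Step 1 earns nothing and leads to a pair of independent ciphertexts, one from $\psi_0$ and one from $\psi_1$, in uniformly random order. The action at step 2 selects one of them and earns its value under $\phi$. The supports of $\psi_0$ and $\psi_1$ are disjoint, so selecting the $\psi_1$ ciphertext is a Markov policy. We take it as both $\mu$ and $\pi^\star$. Then $C_{\rm TR}=1$, and all labeled returns equal one.

Run a polynomial-time learner with $\epsilon=1/(5n_0)$. Its data and a fresh test state can be simulated from challenge samples. By Assumption 4, its policy selects the $\psi_0$ ciphertext with probability $1/2-o(1)$.

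Condition on the secret and the output policy. Let $a_j$ be the $\psi_0$-mass of slab $j$. Let $b_j\le a_j$ be the probability that the policy selects the $\psi_0$ ciphertext and that this ciphertext lies in slab $j$. The data do not depend on the selected slab, so slab $j$ is still selected with probability $a_j$. The expected suboptimality is

$$\mathbb E\sum_ja_jb_j\ge\mathbb E\sum_jb_j^2\ge\frac{\big(\mathbb E\sum_jb_j\big)^2}{n_0}\ge\frac{1/4-o(1)}{n_0},$$

which exceeds $\epsilon$ for large $n$. This proves (b). $\blacksquare$

## Appendix D: Supporting Lemmas

The first lemma is a form of the change of trajectory measure of Jia et al. (2025).

**Lemma D.1.** *Suppose (1) holds. Let $\pi$ be a policy. Suppose that for every $k$ there is a measure $0\le\nu_k\le\Gamma d_k^\mu$ of mass at most $2$ with $\|d_k^\pi-\nu_k\|_1\le\delta$. Then*

$$|J_e(\pi)-J_e(\mu)|\le\sqrt{2H\Gamma\zeta}+2H\delta.$$

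*Proof.* Let $A_k$ be the advantage function of $\mu$ for the reward $e$, so that $|A_k|\le2$ on reachable pairs. Telescoping the value function of $\mu$ along $\pi$ gives $J_e(\pi)-J_e(\mu)=\sum_kd_k^\pi(A_k)$. Since $\mu$ is Markov,

$$A_k(x_k)=\mathbb E_\mu[e(\tau)\mid x_{1:k}]-\mathbb E_\mu[e(\tau)\mid x_{1:k-1},s_k].$$

These are distinct increments of the Doob martingale of $e(\tau)$. Hence $\sum_k\mathbb E_\mu A_k^2\le\mathrm{Var}_\mu(e(\tau))\le\zeta$. By Cauchy–Schwarz,

$$|d_k^\pi(A_k)|\le\sqrt{2\Gamma\,\mathbb E_\mu A_k^2}+2\delta.$$

Summing over $k$ and applying Cauchy–Schwarz again proves the claim. $\blacksquare$

The second lemma adapts the GLM-tron analysis of Kakade et al. (2011).

**Lemma D.2.** *The class $\mathcal N_d$ has an $\infty$-regression oracle with sample size and running time $\mathrm{poly}(d,1/\zeta)$.*

*Proof.* Let $f^\circ\in\mathcal N_d$ have weight vector $\theta$. Fix a sample size $T$. Enumerate $c_0$, $c_1$ and the two special values on a grid of spacing $T^{-1/2}$. For each grid point, put $u(t)=c_0+(c_1-c_0)\sigma(t)$ and $\varsigma=\mathrm{sign}(c_1-c_0)$. Starting from $\theta_1=0$, run

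$$\theta_{t+1}=\Pi\Big(\theta_t+\eta\varsigma\big(y_t-u(\theta_t^\top x_t)\big)x_t\Big),\qquad \eta=d/\sqrt T.$$

Here $\Pi$ projects onto the ball of radius $d$, and special symbols cause no update.

Consider the grid point nearest to the truth. Let $f_t$ and $\tilde f$ be its predictors with weights $\theta_t$ and $\theta$, so that $\|\tilde f-f^\circ\|_\infty\le T^{-1/2}$. The function $\varsigma u$ is nondecreasing and 1-Lipschitz, so $\varsigma(u(t)-u(t'))(t-t')\ge(u(t)-u(t'))^2$. Therefore

$$\mathbb E\|\theta_{t+1}-\theta\|_2^2\le\mathbb E\|\theta_t-\theta\|_2^2-2\eta\,\mathbb E(f_t-\tilde f)^2+\frac{4\eta d}{\sqrt T}+\eta^2.$$

Summing over $t$ gives $T^{-1}\sum_t\mathbb E(f_t-\tilde f)^2\le3d/\sqrt T$.

Among the $O(T^3)$ iterates from all grid points, return the one with the least squared loss on $T$ fresh examples. By Hoeffding's inequality and a union bound, its expected squared distance from $f^\circ$ is $O((d+\sqrt{\log T})/\sqrt T)$. This is at most $\zeta^2$ for some $T=\mathrm{poly}(d,1/\zeta)$, and Markov's inequality completes the proof. $\blacksquare$
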